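# A square-root law for the advantage of the universal quantum matching machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We receive $N$ copies of an unknown input state and $K$ copies of each of $M$ unknown templates, and must name a template of high fidelity with the input. The input is drawn independently of the templates. Sasaki and Carlini gave a qubit example in which a joint measurement beats every *semiclassical* strategy, that is, every strategy that measures the templates first. We determine how large this advantage can be. Performance is measured by the gain in average fidelity over a random guess, and $r$ is the number of linearly independent features of the input that enter the comparison of fidelities. For $r\ge4$, the largest ratio of the quantum gain to the semiclassical gain, over all families, priors, $N$ and $K$, is of order $M\sqrt r$. If the measurement on the input may not depend on what was learned, the largest ratio for $M=2$ and large $r$ lies between constant multiples of $\sqrt{r\log r}$ and $\sqrt{r\log r\log\log r}$. The upper bounds follow from data hiding inequalities in which the operator Schmidt rank replaces the local dimension.

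## I. INTRODUCTION

A matching machine compares an input $|f\rangle$ with templates $|g_1\rangle,\dots,|g_M\rangle$, and scores $|\langle f|g_i\rangle|^2$ when it answers $i$. The problem was posed for known templates in Ref. [1]. Sasaki and Carlini [2] extended it to unknown templates, so that the machine holds only

$$|f\rangle^{\otimes N}\otimes|g_1\rangle^{\otimes K}\otimes\cdots\otimes|g_M\rangle^{\otimes K}.$$

Three kinds of strategies are natural.

- **(QM)** The *universal quantum matching machine* applies an arbitrary probability operator measure (POM) to the whole system.
- **(SC)** A *semiclassical machine* applies a learning POM to all the templates. It then applies to the input a classifier POM chosen according to the outcome.
- **(SM)** A machine with *separate measurements* applies one fixed POM to the templates and another to the input, and compares the outcomes classically.

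For equatorial qubits with $M=2$ and $K=1$, Ref. [2] found the optimal QM and SC strategies and showed that the former can be strictly better. Our purpose is to find how far this separation can be enlarged by changing the family of states, the priors and the numbers of copies.

We assume that the dimension is finite and that $f$ is independent of $(g_1,\dots,g_M)$. The priors are otherwise arbitrary. The *gain* $\Delta^{\rm X}$ is the optimal average score in class X minus the average score of a uniformly random answer. The *number of features* is the dimension of the real span of the functions

$$f\mapsto|\langle f|g\rangle|^2-|\langle f|g'\rangle|^2$$

on the input family, where $g,g'$ range over the template family. It is $2$ for equatorial qubits and at most $d^2-1$ in dimension $d$. It does not depend on $N$ or $K$.

Let $R^{\rm X}(M,r)$ be the least constant such that $\Delta^{\rm QM}\le R^{\rm X}(M,r)\,\Delta^{\rm X}$ in every problem with $M\ge2$ templates and at most $r$ features. We prove that

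$$1+\frac M2\left(\lfloor\sqrt r\rfloor-1\right)\le R^{\rm SC}(M,r)\le(M-1)\min\{r,\sqrt{6r}\}. \tag{1}$$

For $r\ge16$ we also prove, with absolute constants $c,C>0$, that

$$c\sqrt{r\log r}\le R^{\rm SM}(2,r)\le C\sqrt{r\log r\,\log\log r}. \tag{2}$$

Later work on quantum learning machines has obtained optimal risks for particular classification models [3–5]. The closest results valid for arbitrary ensembles concern quantum data hiding [6–9]. They bound the advantage of a joint measurement in a binary decision by the smaller local dimension $D$. The best such bound for separate measurements is $D+O(\sqrt D)$, and it is asymptotically sharp even when classical communication is allowed [9]. In template matching, however, $D$ diverges with $N$ and $K$. We replace it by the square root of the operator Schmidt rank, which never exceeds $D$ and here stays bounded. To our knowledge the resulting inequalities (6) and (11) are new. In terms of the rank, unlike the dimension, the worst cases of SC and SM have different orders.

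Sections II and III prove the upper bounds in Eqs. (1) and (2). Section IV gives the examples.

## II. SEMICLASSICAL MATCHING MACHINE

Let $A$ denote the input copies and $B$ all the template copies. We write $\hat f=|f\rangle\langle f|$, $\|\cdot\|_p$ for the Schatten norms and $\|\cdot\|$ for the operator norm. The average score of a POM $\{\Pi_i\}$ is $\sum_i{\rm Tr}\,W_i\Pi_i$, with score operators

$$W_i=\mathbb E\left[|\langle f|g_i\rangle|^2\,\hat f^{\otimes N}\otimes\hat g_1^{\otimes K}\otimes\cdots\otimes\hat g_M^{\otimes K}\right].$$

Expand a difference of fidelities in a basis of features. Since the input is independent of the templates, each $W_i-W_j$ takes the form

$$W=\sum_{k=1}^rA_k\otimes B_k,\qquad A_k,B_k\ \text{Hermitian}. \tag{3}$$

Thus its operator Schmidt rank is at most $r$. Introduce the norms

$$\|W\|_\to=\sup_\mu\sum_i\|{\rm Tr}_B[W(I\otimes\mu_i)]\|_1,\qquad
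\|W\|_{\rm LO}=\sup_{\nu,\mu}\sum_{l,i}|{\rm Tr}[W(\nu_l\otimes\mu_i)]|, \tag{4}$$

where $\nu$ and $\mu$ are POMs on $A$ and $B$. If the answer is restricted to $\{i,j\}$, the optimal score is $\frac12{\rm Tr}(W_i+W_j)$ plus half the norm of $W_i-W_j$. The relevant norm is $\|\cdot\|_1$ for QM, $\|\cdot\|_\to$ for SC and $\|\cdot\|_{\rm LO}$ for SM.

The gain of any POM equals $M^{-1}\sum_{i<j}{\rm Tr}[(\Pi_i-\Pi_j)(W_i-W_j)]$. Also, the best pair $\{i,j\}$ scores at least as well as the average pair. Therefore

$$\Delta^{\rm QM}\le\frac1M\sum_{i<j}\|W_i-W_j\|_1,\qquad
\Delta^{\rm SC}\ge\frac1{M(M-1)}\sum_{i<j}\|W_i-W_j\|_\to, \tag{5}$$

and likewise for SM. The upper bound in Eq. (1) will follow once we show, for every $W$ of the form (3), that

$$\|W\|_1\le\sqrt{6r}\,\|W\|_\to, \tag{6}$$

together with the elementary bound $\|W\|_1\le r\|W\|_{\rm LO}$.

We need a form of the noncommutative little Grothendieck inequality [10]. To fix the constant we include its standard proof by truncation (cf. Ref. [11]).

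**Lemma 1.** *Let $w$ be a real-linear map from Hermitian matrices to Euclidean space with $|w(x)|\le\|x\|$. Then $\sum_k|w(x_k)|^2\le3\|\sum_kx_k^2\|$ for all Hermitian $x_k$.*

*Proof.* Let $\kappa<\infty$ be the supremum of $(\sum_k|w(x_k)|^2)^{1/2}$ over finite families with $\sum_kx_k^2\le I$. For such a family put $y=\sum_k\epsilon_kx_k$, with independent random signs. From $(i[x_k,x_l])^2\ge0$ we get

$$\mathbb Ey^4=\Big(\sum_kx_k^2\Big)^2+\sum_{k\ne l}(x_kx_l^2x_k+x_kx_lx_kx_l)\le I+2\sum_{k\ne l}x_kx_l^2x_k\le3I.$$

Write $y=y'+y''$, where $y'$ has the eigenvalues of $y$ clipped to $[-b,b]$ and $b=\sqrt3/2$. Since $(s-b)_+\le s^2/4b$, we have $\mathbb Ey''^2\le I/4$. Split $x_k=x_k'+x_k''$, with $x_k'=\mathbb E\epsilon_ky'$ and $x_k''=\mathbb E\epsilon_ky''$. Bessel's inequality gives $\sum_k|w(x_k')|^2\le b^2$ and $\sum_kx_k''^2\le I/4$. Hence $\kappa\le b+\kappa/2$, so $\kappa\le\sqrt3$. ∎

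We now turn to Eq. (6). Put $\beta=\|W\|_\to$ and $\Phi(x)={\rm Tr}_A[W(x\otimes I)]$. For finitely many Hermitian contractions $x_i$, one of them zero, the duality theorem of quantum detection theory [12] gives

$$\min\{{\rm Tr}\,\Upsilon:\Upsilon\ge\Phi(x_i)\ \text{for all }i\}=\max_\mu\sum_i{\rm Tr}[\mu_i\Phi(x_i)]\le\beta.$$

By compactness, a single $\Upsilon\ge0$ with ${\rm Tr}\,\Upsilon\le\beta$ satisfies $-\Upsilon\le\Phi(x)\le\Upsilon$ for all Hermitian contractions $x$. Decreasing $r$ if necessary, we may take the $A_k$ linearly independent, so that each $B_k$ is in the range of $\Phi$. Then $B_k=\Upsilon^{1/2}v_k\Upsilon^{1/2}$ for Hermitian operators $v_k$ on the support of $\Upsilon$, and

$$\Big\|\sum_kw_k(x)\,v_k\Big\|\le\|x\|,\qquad w_k(x)={\rm Tr}\,A_kx, \tag{7}$$

for all Hermitian $x$.

Next we choose the basis $\{A_k\}$ of its real span. John's theorem [13] states that any $r$-dimensional real normed space has coordinates with the following properties:

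- the norm is at most the Euclidean norm;
- there are Euclidean unit vectors $e_i$, each defining a functional of norm one, and weights $c_i>0$ with $\sum_ic_ie_ie_i^T=I_r$. In particular $\sum_ic_i=r$.

Apply this to the norm $t\mapsto\|\sum_kt_kA_k\|_1$. The first property gives $|w(x)|\le\|x\|$. By the second property and the Hahn–Banach theorem, $e_i=w(h_i)$ for Hermitian contractions $h_i$. Equation (7) now yields

$$\sum_kv_k^2=\sum_ic_i\Big(\sum_kw_k(h_i)v_k\Big)^2\le rI. \tag{8}$$

We also have $W=\sum_ic_i\big(\sum_k(e_i)_kA_k\big)\otimes\Phi(h_i)$ and $\|\Phi(h_i)\|_1\le\|W\|_{\rm LO}$. This proves the elementary bound $\|W\|_1\le r\|W\|_{\rm LO}$.

After an orthogonal change of coordinates, ${\rm Re\,Tr}(\Upsilon v_kv_l)=\lambda_k^2\delta_{kl}$. Equation (8) gives $\sum_k\lambda_k^2\le r\beta$. Terms with $\lambda_k=0$ have $B_k=0$ and are dropped. The Hilbert–Schmidt Gram matrix $G$ of the operators $v_k\Upsilon^{1/2}/\lambda_k$ then satisfies $G\le G+\bar G=2I$.

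Let $X={\rm sign}\,W$, the observable of the quantum machine, and put $x_k=\lambda_k^{-1}{\rm Tr}_B[X(I\otimes B_k)]$. For a unit vector $\xi$ and arbitrary vectors $\xi_k$,

$$\Big|\sum_k\langle\xi_k|x_k|\xi\rangle\Big|
\le\Big\|\big(|\xi\rangle\otimes\Upsilon^{1/2}\big)\sum_k\langle\xi_k|\otimes\frac{v_k\Upsilon^{1/2}}{\lambda_k}\Big\|_1
\le\Big(2\beta\sum_k|\xi_k|^2\Big)^{1/2}. \tag{9}$$

The last step uses $\|PQ\|_1\le\|P\|_2\|Q\|_2$ and $G\le2I$. Taking $\xi_k=x_k\xi$ shows that $\sum_kx_k^2\le2\beta I$. Lemma 1 therefore gives

$$\|W\|_1=\sum_k\lambda_kw_k(x_k)\le\Big(\sum_k\lambda_k^2\Big)^{1/2}\Big(\sum_k|w(x_k)|^2\Big)^{1/2}\le\sqrt{r\beta}\,\sqrt{6\beta}, \tag{10}$$

which is Eq. (6).

For two equatorial templates, the ratio of gains is thus at most $2$ for all priors and all $N,K$. This should be compared with the closed formulas of Ref. [2]. The semiclassical points in its Fig. 3 appear to be drawn at about half the gain given by its formula.

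## III. MATCHING BY SEPARATE MEASUREMENTS

We now show that every $W$ of the form (3), with $r\ge16$, satisfies

$$\|W\|_1\le C\sqrt{r\log r\,\log\log r}\;\|W\|_{\rm LO}. \tag{11}$$

By Eq. (5) this gives the upper bound in Eq. (2), and $M-1$ times that bound for general $M$. Normalize $\|W\|_{\rm LO}=1$. For arbitrary operators $x$ on $A$ and $y$ on $B$, put $V(x,y)={\rm Tr}[W(x\otimes y^\dagger)]$.

### A. A family of product measurements

Fix finitely many integers $n_j\ge1$ and operators $a_j$ on $A$ with $\sum_ja_j^\dagger a_j\le I$. For finite families $x=(x_{jk})$ and $y=(y_{jk})$ define

$$J(x,y)=\sum_{j,k}n_j^{-1/2}\,V(a_j^\dagger x_{jk},y_{jk}).$$

Call a family *admissible* if

$$\sum_{j,k}x_{jk}^\dagger x_{jk}\le I,\qquad\sum_kx_{jk}x_{jk}^\dagger\le n_jI\quad\text{for each }j. \tag{12}$$

**Lemma 2.** *If $x$ and $y$ are admissible, then $|J(x,y)|\le64/\pi$.*

*Proof.* First consider families in which $k$ runs over $1,\dots,n_j$, and assume only the first condition in Eq. (12). With independent standard complex Gaussians $z_k,z'_{jk}$, put $\xi_j=\sum_kz_kx_{jk}$ and $\zeta=\sum_{j,k}z'_{jk}y_{jk}$. The operator densities

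$$\nu(j,z)=\tfrac12(a_j+\xi_j)^\dagger(a_j+\xi_j),\qquad\mu(z')=\tfrac12(I+\zeta)^\dagger(I+\zeta)$$

each have total mass at most $I$, so they can be completed to POMs. Continuous outcomes do not change the suprema in Eq. (4).

Under $z\to e^{i\theta}z$ and $z'\to e^{i\theta'}z'$, the coefficient of $e^{i(\theta-\theta')}$ in ${\rm Tr}[W(\nu\otimes\mu)]$ is $\frac14V(a_j^\dagger\xi_j,\zeta)$. Hence

$$\sum_j\mathbb E|V(a_j^\dagger\xi_j,\zeta)|\le4.$$

For any matrix $G$ we have $\mathbb E|z^TG\bar z'|\ge\frac\pi4\|G\|_2$. This follows from the singular value decomposition, Jensen's inequality and $\mathbb E|z_1|=\sqrt\pi/2$. In the $j$th term, $\|G\|_2$ is at least $n_j^{-1/2}|\sum_kV(a_j^\dagger x_{jk},y_{jk})|$. Thus $|J|\le16/\pi$ for these families.

Now let $h<\infty$ be the supremum of $|J|$ over admissible families. If two random families satisfy Eq. (12) in expectation, then $|\mathbb EJ|\le h$. Indeed, the expectations involved form a finite convex combination of values, whose weights can be absorbed into an enlarged family.

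Given admissible $x,y$, take new independent standard complex Gaussians and put

$$X_{j\alpha}=n_j^{-1/2}\sum_kz_{j\alpha k}x_{jk},\qquad Y_{j\alpha}=n_j^{-1/2}\sum_kz_{j\alpha k}y_{jk},\qquad1\le\alpha\le n_j.$$

These families are admissible in expectation, and $\mathbb EJ(X,Y)=J(x,y)$. Regard $X$ as a column of operators. Write $p=\sum_{j,k}x_{jk}^\dagger x_{jk}$ and $b_j=\sum_kx_{jk}x_{jk}^\dagger$. Wick's formula gives

$$\mathbb E(X^\dagger X)^2=p^2+\sum_{j,k}n_j^{-1}x_{jk}^\dagger b_jx_{jk}\le2I,$$

$$\mathbb E\sum_\alpha X_{j\alpha}X^\dagger XX_{j\alpha}^\dagger=\sum_kx_{jk}\,p\,x_{jk}^\dagger+n_j^{-1}b_j^2\le2n_jI.$$

Split $X=X'+X''$, where $X'$ has the singular values of $X$ clipped at $\sqrt2$. Then

$$X''^\dagger X''\le(X^\dagger X)^2/32,\qquad X''X''^\dagger\le(XX^\dagger)^2/32.$$

Consequently $4X''$ is admissible in expectation, and so is $X'$. Split $Y$ in the same way. The first part of the proof applies to each realization of $X'/\sqrt2$ and $Y'/\sqrt2$. From

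$$J(X,Y)=J(X',Y')+J(X'',Y)+J(X',Y'')$$

we obtain $h\le32/\pi+h/4+h/4$. ∎

### B. Reference states for all scales

For a density operator $\varphi$, write $\|x\|_{\varphi,m}^2={\rm Tr}[\varphi(x^\dagger x+xx^\dagger/m)]$. The next inequality is of the type found in the operator space Grothendieck theorem [14]. There the constant is a completely bounded norm, which Ref. [15] compares with one-way communication. Here the constant has to be controlled by separate measurements.

**Lemma 3.** *Let $L\ge1$ be an integer, $T=\lceil\log_2L\rceil$ and $\gamma=\frac{256}\pi\sqrt{5(T+1)}$. There are invertible density operators $\varphi,\psi$ such that, for all $x,y$ and all $m=1,2,4,\dots,2^{L-1}$,*

$$|V(x,y)|\le\gamma\sqrt m\,\|x\|_{\varphi,m}\|y\|_{\psi,m}. \tag{13}$$

*Proof.* For a finite family $(x_{jk})$ with $0\le j<L$, put

$$H_x=\sum_{j,k}(x_{jk}^\dagger x_{jk}+2^{-j}x_{jk}x_{jk}^\dagger).$$

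We first show that

$$\Big|\sum_{j,k}2^{-j/2}V(x_{jk},y_{jk})\Big|\le\frac\gamma2\sqrt{\|H_x\|\,\|H_y\|}. \tag{14}$$

We may assume $H_x,H_y\le I$. The operators $q_j=2^{-j}\sum_kx_{jk}x_{jk}^\dagger$ then satisfy $\sum_jq_j\le I$. Let $t_j=\min(j,T)$. For $0\le t\le t_j$, let $Q_{jt}$ be the spectral projection of $q_j$ for $[0,2^{-t}]$. Put $Q_{j,t_j+1}=0$ and $P_{jt}=Q_{jt}-Q_{j,t+1}$. Then $\sum_tP_{jt}=I$ and

$$\sum_{j,t}2^{-t}P_{jt}\le2\sum_jq_j+\sum_j2^{-t_j}I\le5I.$$

Define $P'_{jt},Q'_{jt}$ from $y$ in the same way. We have

$$V(x_{jk},y_{jk})=\sum_tV(P_{jt}x_{jk},Q'_{jt}y_{jk})+\sum_tV(Q_{j,t+1}x_{jk},P'_{jt}y_{jk}).$$

Apply Lemma 2 with the pair $(j,t)$ as first index, $n_{jt}=2^{j-t}$ and $a_{jt}=(2^{-t}/5)^{1/2}P_{jt}$. The families $(P_{jt}x_{jk})$ and $(Q'_{jt}y_{jk}/\sqrt{T+1})$ are admissible. The first sum therefore contributes at most $\frac{64}\pi\sqrt{5(T+1)}=\gamma/4$ to Eq. (14). The second sum obeys the same bound, by Lemma 2 with $A$ and $B$ exchanged. This proves Eq. (14).

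Now consider the affine functions

$$(\varphi,\psi)\mapsto\frac\gamma4({\rm Tr}\,\varphi H_x+{\rm Tr}\,\psi H_y)-{\rm Re}\sum_{j,k}2^{-j/2}V(x_{jk},y_{jk})$$

on pairs of density operators. They form a convex cone, and each has a nonnegative maximum by Eq. (14). By the minimax theorem, one pair $(\varphi,\psi)$ makes all of them nonnegative. Apply this to one-element families $(\lambda e^{i\theta}x,\ y/\lambda)$ and optimize over $\lambda>0$ and $\theta$. This gives Eq. (13) with constant $\gamma/2$. Averaging $\varphi$ and $\psi$ with the maximally mixed states makes them invertible and at most doubles the constant. ∎

### C. Bound on the quantum score

Take $L=\lceil\log_2r\rceil+1$, so that $m_*=2^{L-1}\ge r$. In eigenbases of $\varphi$ and $\psi$, put

$$w_{abcd}=V(|a\rangle\langle b|,|c\rangle\langle d|)=\langle b,c|W|a,d\rangle,\qquad\lambda=\varphi_a/\varphi_b,\qquad\mu=\psi_c/\psi_d.$$

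As a matrix with rows $(a,b)$ and columns $(c,d)$, $w$ has rank at most $r$. Matrix units are orthogonal for the norms in Eq. (13). After they are normalized, this matrix has operator norm at most $\gamma\sqrt m$, hence squared Hilbert–Schmidt norm at most $r\gamma^2m$. Explicitly,

$$\sum_{a,b,c,d}\frac{|w_{abcd}|^2}{\varphi_b\psi_d}\,\frac m{(m+\lambda)(m+\mu)}\le r\gamma^2. \tag{15}$$

Taking the adjoint of $W$ sends $(\lambda,\mu)$ to $(1/\lambda,1/\mu)$. Write $W=W_0+Z+Z^\dagger$, where $Z$ consists of the entries with both $\lambda>m_*$ and $\mu>m_*$.

Consider an entry of $W_0$ with $\max(\lambda,\mu)\ge1$. Choose the least available $m\ge\min(\lambda,\mu)$. Then $m\le2\max(\lambda,\mu)$, so $(m+\lambda)(m+\mu)\le6m(\lambda+\mu)$. Every other entry of $W_0$ is the conjugate of such an entry. Let $\omega_u$ denote the eigenvalues of $\varphi\otimes\psi$. Since $\varphi_b\psi_c+\varphi_a\psi_d=\varphi_b\psi_d(\lambda+\mu)$, summing Eq. (15) over the $L$ values of $m$ gives

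$$\sum_{u,v}\frac{|(W_0)_{uv}|^2}{\omega_u+\omega_v}\le12Lr\gamma^2.$$

Every contraction $X$ has $\sum_{u,v}|X_{uv}|^2(\omega_u+\omega_v)\le2$. By the Cauchy–Schwarz inequality, $\|W_0\|_1\le\gamma\sqrt{24Lr}$.

On the entries of $Z$ we have $\varphi_b+\varphi_a/m_*\le2\varphi_a/m_*$, and similarly for $\psi$. By Eq. (13), the corresponding submatrix of $w_{abcd}/\sqrt{\varphi_a\psi_c}$ has operator norm at most $2\gamma/\sqrt{m_*}$. Its rank is at most $r$. Its singular value decomposition gives

$$Z=\sum_{k\le r}s_k\,(u_k\varphi^{1/2})\otimes(\psi^{1/2}u_k'),\qquad\|u_k\|_2=\|u_k'\|_2=1,\quad0\le s_k\le\frac{2\gamma}{\sqrt{m_*}}.$$

Each tensor factor has trace norm at most one, so $\|Z\|_1\le2\gamma\sqrt r$. Altogether

$$\|W\|_1\le\gamma\sqrt r\,(\sqrt{24L}+4),$$

which is Eq. (11).

## IV. UNIVERSAL QUANTUM MATCHING MACHINE

We now construct problems in which the quantum machine has a large advantage. All of them have $N=K=1$ and independent, identically distributed pure templates.

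### A. Example: Uniformly distributed states

Let $M=2$, and let all three states be uniformly distributed in $\mathbb C^d$, so that $r=d^2-1$. With $F$ the swap operator,

$$\mathbb E\big[|\langle f|g\rangle|^2\hat f\otimes\hat g\big]=\frac{(d+2)I+F}{d^2(d+1)^2}.$$

Thus $W_1-W_2$ is proportional to $F_{01}-F_{02}$, where $0$ labels the input. This is a variant of the familiar data hiding with Werner states [6,7].

The square of $F_{01}-F_{02}$ is $3$ times the projection onto the subspace of mixed symmetry, whose dimension is $2d(d^2-1)/3$. On the other hand, $\|\cdot\|_\to$ is invariant under transposition of the input. It is therefore at most the trace norm of the partial transpose, which is at most $2d^2$. Hence

$$\Delta^{\rm QM}/\Delta^{\rm SC}\ge(d^2-1)/(\sqrt3\,d).$$

By Eq. (1), no choice of priors, $N$ or $K$ raises this ratio above $\sqrt6\,d$.

### B. States with secondary features

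Reference [2] points out that states may carry secondary features that play no role in the score. We use such features to convey side information.

Consider a *labelled problem*. The input has a random label $x$, and each template has an independent random label $y$, all from finite sets. The score is a real function $s(x,y)$. The machine receives one copy of a density operator $\rho_x$ on $\mathcal H$ for the input, and one copy of $\sigma_y$ on $\mathcal H'$ for each template.

Every labelled problem is a limit of matching problems. Adding a constant to $s$ changes no gain, so assume $s\ge0$. In ${\rm span}\{|x\rangle\}\oplus\mathcal H\oplus\mathcal H'$ take, for small $\eta>0$,

$$|f\rangle=\eta|x\rangle+\sqrt{1-\eta^2}\,|\chi\rangle,\qquad|g\rangle=\eta\sum_{x'}\sqrt{s(x',y)}\,|x'\rangle+c_y|\chi'\rangle.$$

Here $\chi$ and $\chi'$ are drawn from the spectral ensembles of $\rho_x$ and $\sigma_y$, and $c_y>0$ normalizes $|g\rangle$. Then $|\langle f|g\rangle|^2=\eta^4s(x,y)$. The number of features is the dimension of the span of the functions $s(\cdot,y)-s(\cdot,y')$.

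As $\eta\to0$, the operators $\eta^{-4}W_i$ converge to the score operators of the labelled problem. Each gain is homogeneous and continuous in the score operators. It therefore suffices to prove lower bounds on $R^{\rm X}$ with labelled problems.

In particular, let $W=\sum_{k=1}^nA_k\otimes B_k$ with traceless Hermitian factors, and let $\rho,\sigma$ be invertible states. Take uniform labels $x=(k,\epsilon)$ and $y=(l,\epsilon')$, with $\epsilon,\epsilon'=\pm1$. For small $\delta>0$ put

$$\rho_x=\rho+\epsilon\delta A_k,\qquad\sigma_y=\sigma+\epsilon'\delta B_l,\qquad s(x,y)=\epsilon\epsilon'\,\mathbf 1[k=l]. \tag{16}$$

This problem has $n$ features, and $\mathbb E[s\,\rho_x\otimes\sigma_y]=\tau W$ with $\tau=\delta^2/n^2$.

### C. Example: Many templates

The lower bound in Eq. (1) is trivial for $r<4$, so let $d=\lfloor\sqrt r\rfloor\ge2$. The operator $I/d-F$ on $\mathbb C^d\otimes\mathbb C^d$ is a sum of $d^2-1$ products of traceless Hermitian operators. Apply Eq. (16) to it with $\rho=\sigma=I/d$, and subtract the constant $\tau d$ from $s$. Then $\mathbb E[s\,\rho_x\otimes\sigma_y]=-\tau F$.

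Let each template be of this kind with probability $p$. Otherwise it is a *blank*, whose score is $0$ and whose state is orthogonal to $\mathbb C^d$. There are at most $d^2\le r$ features. With $\bar\sigma$ the average template state,

$$W_i=-\tau p\,F_{0i}\otimes\bar\sigma^{\otimes(M-1)}.$$

A random answer scores $-\tau pd$. Since ${\rm Tr}[F(P\otimes Q)]={\rm Tr}\,PQ\ge0$ for positive $P,Q$, no semiclassical strategy scores above $0$. Thus $\Delta^{\rm SC}\le\tau pd$.

The quantum machine first checks which templates are blank. If exactly one is not, it measures $F$ on that template and the input. It selects that template on outcome $-1$, and a blank otherwise. This case contributes $Mp(1-p)^{M-1}\tau\,d(d-1)/2$ to the score. All other cases contribute $O(p^2)$. Therefore

$$\Delta^{\rm QM}\ge\tau pd\left[1+\frac{M(d-1)}2\right]-O(p^2).$$

Letting $p\to0$ completes the proof of Eq. (1).

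### D. Example: A logarithmic loss without learning

The last example spreads each feature over many fermionic modes with very different occupations. The idea comes from Junge's embedding of the operator Hilbert space $OH$ into a noncommutative $L_1$ space [16], where a factor $\sqrt{\log n}$ also appears. We estimate both norms directly.

Let $L\ge1$ and $n=16^{L+1}$. Take $nL$ qubits labelled $(k,j)$, with $1\le k\le n$ and $1\le j\le L$, in lexicographic order. Let $\Gamma_{kj}$ act as the Pauli $X$ on qubit $(k,j)$ and as the Pauli $Z$ on all earlier qubits. These operators are anticommuting Hermitian unitaries. With $p_j=16^{-j}$, define

$$\rho=\bigotimes_{k,j}{\rm diag}(1-p_j,p_j),\qquad A_k=\sum_{j=1}^L2^j\rho^{1/2}\Gamma_{kj}\rho^{1/2},\qquad W=\sum_{k=1}^nA_k\otimes A_k.$$

We claim that

$$\|W\|_{\rm LO}\le23,\qquad\|W\|_1\ge\tfrac12\sqrt{nL}. \tag{17}$$

*Separate measurements.* Fix a POM $\{\mu_i\}$ with nonzero elements on one side, and put $P_i={\rm Tr}\,\rho\mu_i$. Define real matrices

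$$(U_j)_{ik}=2^jP_i^{-1/2}\,{\rm Tr}[\rho^{1/2}\Gamma_{kj}\rho^{1/2}\mu_i],\qquad U=\sum_jU_j.$$

In any state, the squared expectations of anticommuting Hermitian unitaries sum to at most one. Applying this to the states $\rho^{1/2}\mu_i\rho^{1/2}/P_i$ gives

$$\|U_j\|_2=2^je_j\quad\text{with}\quad\sum_je_j^2\le1.$$

For a real unit vector $t$, the Hermitian unitary $\Gamma=\sum_kt_k\Gamma_{kj}$ satisfies

$$\rho^{1/2}\Gamma\rho^{1/2}=\sqrt{p_j(1-p_j)}\,(\rho\Gamma+\Gamma\rho),\qquad|{\rm Tr}\,\rho\Gamma\mu_i|^2\le P_i\,{\rm Tr}\,\Gamma\rho\Gamma\mu_i.$$

Summing over $i$ gives $\|U_j\|\le2^{j+1}\sqrt{p_j}=2^{1-j}$.

Expand $\|U\|_4^4={\rm Tr}\,UU^TUU^T$ in the $U_j$. In each term, use the Hilbert–Schmidt norm for the two smallest indices and the operator norm for the other two. Hölder's inequality yields

$$\|U\|_4^4\le24\sum_{a\le b\le c\le d}4\cdot2^{a+b-c-d}e_ae_b\le256\sum_{a\le b}2^{a-b}e_ae_b\le512.$$

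Let $P'_{i'}$ and $U'$ belong to a POM on the other side. The sum defining $\|W\|_{\rm LO}$ is then

$$\sum_{i,i'}\sqrt{P_iP'_{i'}}\,|(UU'^T)_{ii'}|\le\|UU'^T\|_2\le\|U\|_4\|U'\|_4\le\sqrt{512}<23.$$

*Joint measurement.* Group the $2L$ qubits with a given $k$, from both sides, into a block. Let $\omega$ be the state of one block in $\rho\otimes\rho$, and let $\Sigma$ be the product of the Pauli $Z$ operators of the block. Let $a=\sum_j2^j\Gamma_{1j}$, regarded as an operator on $L$ qubits. Then

$$A_k\otimes A_k=(\omega\Sigma)^{\otimes(k-1)}\otimes\omega^{1/2}(a\otimes a)\omega^{1/2}\otimes\omega^{\otimes(n-k)}.$$

In the computational basis of a block, define the Hermitian operator

$$\Lambda_{uv}=\frac{2\sqrt{\omega_u\omega_v}}{\omega_u+\omega_v}\,(a\otimes a)_{uv}.$$

It commutes with $\Sigma$ and satisfies $\frac12(\omega\Lambda+\Lambda\omega)=\omega^{1/2}(a\otimes a)\omega^{1/2}$. Measuring $\Lambda$ and $\Sigma$ in every block gives

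$$\|W\|_1\ge\mathbb E\Big|\sum_k\epsilon_1\cdots\epsilon_{k-1}\ell_k\Big|.$$

Here the pairs $(\ell_k,\epsilon_k)$ are independent, each with the outcome distribution of $(\Lambda,\Sigma)$ in the state $\omega$.

Conjugation by the parity of one half of a block reverses $\Lambda$ and fixes $\omega$ and $\Sigma$. Thus $\ell_k$ is symmetric given $\epsilon_k$, and the sum has the same distribution as $S=\sum_k\ell_k$.

To bound the variance $\vartheta=\mathbb E\ell_1^2=\sum_{u,v}\omega_u|\Lambda_{uv}|^2$, keep only the entries that exchange $01$ and $10$ on the two qubits with a given index $j$. These have $\omega_u=\omega_v$ and $|\Lambda_{uv}|=4^j$. Hence

$$\vartheta\ge\sum_j16^j\cdot2p_j(1-p_j)\ge L.$$

The absolute row sums of $\Lambda$ are at most $(\sum_j2^j)^2\le\sqrt n$, so $|\ell_k|\le\sqrt n$. It follows that $\mathbb ES^2=n\vartheta$ and $\mathbb ES^4\le3n^2\vartheta^2+n^2\vartheta\le4n^2\vartheta^2$. By Hölder's inequality,

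$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge\tfrac12\sqrt{nL}.$$

This proves Eq. (17).

Finally, the $A_k$ are traceless, so we may insert $W$ into Eq. (16) with $M=2$. The difference of the score operators is $\tau(W_{01}\otimes\sigma_2-W_{02}\otimes\sigma_1)$. Its LO norm is at most $2\tau\|W\|_{\rm LO}$. Tracing out the second template shows that its trace norm is at least $\tau\|W\|_1$. Therefore

$$R^{\rm SM}(2,n)\ge\sqrt{nL}/92.$$

For $r\ge256$, choosing the largest $n=16^{L+1}\le r$ gives the lower bound in Eq. (2). Smaller $r$ are covered by $R^{\rm SM}\ge1$.

## V. CONCLUDING REMARKS

For an input independent of the templates and $r\ge4$, the separation found in Ref. [2] can be enlarged to a factor of order $M\sqrt r$ in the gain, and no further. The worst case already occurs, up to a constant, with one copy of each state. For two templates, forbidding the classifier to depend on the learning outcome increases the worst case by a factor of at least order $\sqrt{\log r}$.

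The upper bounds use only the form (3) of the score operators. They therefore also hold for mixed states and for other scores with $r$ features.

Our results concern ratios of gains, and the gains in the examples are themselves small. The examples of Secs. IV C and IV D also use secondary features, so their dimension is much larger than $\sqrt r$. We have not determined whether the logarithmic loss can occur when $r$ is comparable to $d^2$. The best constant in Eq. (6) remains open, as does the need for the factor $\sqrt{\log\log r}$ in Eq. (11).
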